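# A Trichotomy for the Fisher Dimension in Well-Conditioned Gaussian Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher dimension of a linear Gaussian structural equation model is the inverse square of its weakest edge partial correlation. It was recently proposed as the parameter that sets the sample complexity of causal discovery. We determine the DAGs for which it does so. Consider deciding whether the true Markov equivalence class is $[G]$, given that the model is faithful, has covariance eigenvalues in a fixed interval $[1/\kappa,\kappa]$, and has Fisher dimension at most $F$ in every DAG of its class. For fixed $G$ and large $F$, the optimal sample size is $\Theta(F)$ if every connected component of $G$ is complete. It is $\Theta(F^2)$ if there are non-complete components and all of them are polytrees. For every other DAG it is infinite. Under a degree bound, we determine both finite rates up to constants, including their logarithmic factors. The quadratic upper bound extends to bounded-degree graphs of girth at least $C\log F$, and for a single cycle this order is sharp.

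## 1. Introduction

In causal discovery, one observes $n$ independent draws from a distribution faithful to an unknown DAG on $d$ nodes and seeks the Markov equivalence class (MEC) of that DAG. Weak edges make the task hard. It is natural to ask whether they are the only obstacle.

Doan et al. (2026) argue that they are. They define the Fisher dimension $\mathcal F=1/\rho_{\min}^2$, where $\rho_{\min}$ is the smallest absolute partial correlation between a node and a parent, given its other parents. They prove that $\Omega(\mathcal F)$ samples are necessary and state that $O(\mathcal F\log d)$ suffice at bounded degree and condition number. They leave open whether the logarithm can be removed or replaced by a graph-dependent term.

That upper bound is false in general. Its proof treats every nonzero partial correlation examined by the PC algorithm as being at least $\rho_{\min}$ in magnitude, whereas $\rho_{\min}$ controls one partial correlation per edge. We therefore ask, for each DAG separately, what the best possible bound in terms of the Fisher dimension is. There are exactly three answers.

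### 1.1. Our contributions

All results concern linear Gaussian models. The sample bounds assume faithfulness and covariance eigenvalues bounded above and below. We maximize the Fisher dimension over the MEC, so that it is a class invariant. Call a DAG *tame* if each connected component is complete or a polytree.

First, we prove that for every DAG that is not tame, no finite sample size suffices once the bound $F$ on the Fisher dimension exceeds a graph-dependent constant (Theorem 3.9). Here the competing DAGs may have any degree.

Second, we prove that a polytree model is at spectral distance $\Omega(1/F)$ from every non-equivalent DAG model, when both have Fisher dimension at most $F$ (Theorem 3.5). The constant depends on neither the number of nodes nor the degrees.

Third, for every tame DAG in a bounded-degree model class, and $F$ above a constant, we show that the optimal sample size at error probability $\delta$ has order $F\log(d/\delta)+F^2\log(N/\delta)$ (Corollary 3.8). Here $N$ counts the nodes in non-complete components, and the second term is absent if $N=0$. This settles both questions about the logarithm for tame graphs.

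Fourth, we extend the quadratic upper bound to bounded-degree graphs of girth at least $C\log F$. For a single cycle of length $L$, the sample size becomes infinite at $\log F\asymp L$ (Section 4).

### 1.2. Related Works

Near-cancellation is a classical obstacle to uniform consistency (Robins et al., 2003). Kalisch & Bühlmann (2007) exclude it by assuming strong faithfulness, which Uhler et al. (2013) show to be restrictive. Particular distributions with several minimal DAG representations are well known (Spirtes et al., 2001; Raskutti & Uhler, 2018). Lam et al. (2022) show that a Pearl-minimal representation is unique exactly under faithfulness, and our Lemma D.1 is one direction of that observation. Drton et al. (2024) study when one additional independence splits a Gaussian DAG model into graphical submodels. We classify the graphs on which minimality alone forces faithfulness, and give the resulting rates.

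The closest quantitative results assume that the truth is a polytree. Under that assumption, Lou et al. (2021) obtain the minimax rate $\rho_{\min}^{-4}\log d$, and Wang et al. (2024) obtain optimal rates under a strong tree-faithfulness condition. The fourth power also reflects the tangency of DAG models with a common skeleton (Evans, 2020). We do not claim that exponent as new. Our upper bound removes the assumption: it certifies a polytree against competitors that need not be polytrees. Our lower bound holds for each individual tame graph.

Zhang et al. (2024) study MEC membership testing with an exact independence oracle. They show that testing the Markov property and the possible single-edge deletions suffices for every DAG. These deletion tests are the ones that enter our Fisher dimension. With samples in place of an oracle, we show that an arbitrary positive margin on them suffices only for tame DAGs.

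## 2. Preliminaries

### 2.1. Linear Gaussian Models

A *model* $(G,\Sigma)$ consists of a DAG $G$ on $[d]$ and the covariance matrix of a system
$$X_v=\sum_{u\in\mathrm{Pa}(v)}\beta_{uv}X_u+\varepsilon_v,$$
with independent noises $\varepsilon_v\sim\mathcal N(0,\sigma_v^2)$, $\sigma_v>0$. We then say that $\Sigma$ is Markov to $G$. Write $B_{vu}=\beta_{uv}$ and $W=\mathrm{diag}(\sigma_v)^{-1}(I-B)$, so that $K:=\Sigma^{-1}=W^\top W$.

The model is *$\kappa$-conditioned* if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. All conditional covariance matrices then have their eigenvalues in this interval. We write $\|\cdot\|$ for the spectral norm. Paths, cycles, degrees and distances refer to the skeleton, and each node is its own descendant.

### 2.2. Markov Equivalence Classes

Two DAGs are equivalent exactly when they share their skeleton and v-structures (Verma & Pearl, 1990). A model is *faithful* if all of its conditional independences are d-separations. Almost all parameters on a given DAG are faithful (Spirtes et al., 2001).

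Write $G\le H$ if every d-separation of $H$ holds in $G$. Chickering (2002, Theorem 4) shows that $H$ can then be reached from $G$ by edge additions and equivalence-preserving reversals. Considering the last addition gives the following.

**Fact 2.1.** *If $G\le H$ and $[G]\ne[H]$, then some $H'\in[H]$ has an edge $e$ with $G\le H'-e$.*

### 2.3. Partial Correlations

Put $K^S=(\Sigma_{SS})^{-1}$. For $S=Z\cup\{x,y\}$ we have $\rho_{xy|Z}=-K^S_{xy}/(K^S_{xx}K^S_{yy})^{1/2}$. If the nodes are numbered in a topological order, then
$$K^{[j]}_{ij}=-\beta_{ij}/\sigma_j^2\qquad(i<j).\tag{1}$$
For a parent $i$, the same holds with $\mathrm{Pa}(j)\cup\{j\}$ in place of $[j]$. Marginalizing one variable gives
$$K^{S\setminus w}_{xy}=K^S_{xy}-K^S_{xw}K^S_{wy}/K^S_{ww}.\tag{2}$$
With unit noise variances and small $\|B\|$, taking Schur complements gives $K^S=I-(B+B^\top)_{SS}+O(\|B\|^2)$. Hence, with an absolute constant,
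$$\rho_{uv|Z}=\beta_{uv}+O(\|B\|^2)\quad\text{for every edge }u\to v\text{ and every }Z.\tag{3}$$

## 3. Fisher Dimension and Main Results

Throughout, $d\ge2$, $\kappa>1$, $F\ge1$, $\Delta\ge1$ and $0<\delta\le1/10$.

### 3.1. Definitions and the Trichotomy

**Definition 3.1** (Fisher Dimension of a Class). An *edge test* of $[G]$ is a partial correlation $\rho_{ij|\mathrm{Pa}_{G'}(j)\setminus i}$, where $G'\in[G]$ and $i\to j$ is an edge of $G'$. Let $\mathcal F([G],\Sigma)$ be the largest inverse square of an edge test, or $1$ if there are no edges.

By (1), a $\kappa$-conditioned model with $\mathcal F\le F$ satisfies
$$|\beta_{ij}|/\sigma_j^2\ \ge\ r:=\frac1{\kappa\sqrt F}\tag{4}$$
for every edge of every DAG in its class.

**Definition 3.2** (Sample Complexity of a Class). Let $\mathcal P_\Delta(F)$ be the set of faithful $\kappa$-conditioned models on $[d]$ with maximum degree at most $\Delta$ and $\mathcal F\le F$. Let $n^*_\Delta(G,F)$ be the least $n$ for which some test decides whether the true class is $[G]$, with error at most $\delta$ on every member of $\mathcal P_\Delta(F)$. We omit $\Delta$ when degrees are unrestricted.

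Any learner that is correct on $\mathcal P_\Delta(F)$ yields such a test, so lower bounds on $n^*_\Delta$ also apply to learning.

Call a model *interior* if it obeys the degree bound, has eigenvalues in $(1/\kappa,\kappa)$, and has $\mathcal F<F$. It is a limit of members of $\mathcal P_\Delta(F)$ on the same graph. By continuity in total variation, the error guarantee of a test extends to all interior models, faithful or not.

*Remark 3.3* (The Single-DAG Definition). Doan et al. use only the tests of $G$ itself. Their quantity is at most ours, so our lower bounds also hold for it. With their definition, $n^*=\infty$ for large $F$ whenever a component has at least three nodes. If there is an unshielded triple $x-v-y$, take a faithful $\Sigma$ near $I$. Regressing in an order that starts with $x,y$ or with $v,x,y$ gives a DAG with nonzero coefficients in which $x,y$ are adjacent. If a complete component starts with nodes $1,2,3$, take $\beta_{13}=-\beta_{12}\beta_{23}$ and regress in an order starting with $1,3$. This removes their adjacency. Maximizing over the class excludes these easy counterexamples.

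**Theorem 3.4** (Trichotomy). *Fix a DAG $G$, $\kappa$ and $\delta$. For all sufficiently large $F$:*

1. *If every component of $G$ is complete, then $n^*(G,F)=\Theta(F)$.*
2. *If $G$ is tame and has a non-complete component, then $n^*(G,F)=\Theta(F^2)$.*
3. *If $G$ is not tame, then $n^*(G,F)=\infty$.*

*Proof.* Combine Corollary 3.8 at $\Delta=d-1$ with Theorem 3.9. $\square$

### 3.2. Upper Bound on Sample Complexity

**Theorem 3.5** (Separation). *There is $c=c(\kappa)>0$ with the following property. Let $(G,\Sigma)$ and $(H,\Sigma')$ be $\kappa$-conditioned models with $\mathcal F\le F$. Suppose the skeleton of $G$ is a forest, while $H$ is arbitrary. If $\|\Sigma-\Sigma'\|\le c/F$, then $[G]=[H]$.*

*Proof Sketch.* A polytree can have exponentially small partial correlations, and $H$ might treat some of them as zero. Regress each variable on its predecessors in the order of $H$. Every coefficient is then either $\Omega(r)$ or much smaller than $r^2$. A product formula for polytrees shows that such a gap forces all the small coefficients to vanish. Thus $G\le H$, and Fact 2.1 gives equivalence. See Appendix A. $\square$

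Let $N$ be the number of nodes in the non-complete components of $G$. Terms containing $\log(N/\delta)$ are read as zero when $N=0$.

**Theorem 3.6** (Upper Bound). *There is an algorithm, given $F,\kappa,\Delta,\delta$ but no graph, such that for every $(G,\Sigma)\in\mathcal P_\Delta(F)$ the following holds with probability at least $1-\delta$. The algorithm outputs $[G]$ or abstains. It does not abstain if $G$ is tame and*
$$n\ge C(\kappa)\left[\Delta^2F\log(d/\delta)+\Delta^8F^2\log(N/\delta)\right].$$
*Without a degree restriction, every tame $G$ satisfies $n^*(G,F)\le C'(\kappa)F^{10}\log(d/\delta)$.*

*Proof Sketch.* Thresholding sample covariances recovers the components, and local tests identify the complete ones. By Theorem 3.5, any admissible forest model that closely fits the rest has the correct class. See Appendix B. $\square$

### 3.3. Lower Bounds on Sample Complexity

**Theorem 3.7** (Lower Bound). *There are $c,F_1>0$, depending only on $\kappa$ and $\Delta$, such that for every tame $G$ of maximum degree at most $\Delta$ and every $F\ge F_1$,*
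$$n^*_\Delta(G,F)\ge c\left[F\log(d/\delta)+F^2\log(N/\delta)\right].$$

*Proof Sketch.* Changing one adjacency costs divergence $O(1/F)$, and reorienting one unshielded triple costs $O(1/F^2)$. Changes at disjoint sites have uncorrelated likelihood ratios, which produces the logarithms. See Appendix C. $\square$

**Corollary 3.8.** *Under the assumptions of Theorem 3.7, with constants depending only on $\kappa$ and $\Delta$,*
$$n^*_\Delta(G,F)\asymp F\log(d/\delta)+F^2\log(N/\delta).$$

For example, the weak-edge chain of Doan et al. has $\mathcal F=d+1$. At that Fisher dimension and fixed $\delta$, the sample complexity of a chain is $n_2^*=\Theta(d^2\log d)$.

**Theorem 3.9** (Impossibility). *If $G$ is not tame, there is $F_0=F_0(G,\kappa)$ such that $n^*(G,F)=\infty$ for all $F\ge F_0$.*

*Moreover, for such $F$, suppose an $n$-sample test accepts $[G]$ with probability at most $\delta$ on every member of $\mathcal P(F)$ outside that class. Then it accepts with probability at most $1/2$ on a set of members of $\mathcal P(F)$ on $G$ whose parameters have Lebesgue measure at least $c(G,\kappa)/\sqrt n$.*

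*Proof Sketch.* The graph has an induced cycle of length at least four, an induced diamond, or an induced triangle with a pendant edge. Every acyclic orientation of these admits a cancellation at which no edge test vanishes. That distribution has a second representation with finite Fisher dimension. See Appendix D. $\square$

The threshold $F_0$ can be small. Take
$$\Sigma=\begin{pmatrix}I&A\\A&I\end{pmatrix},\qquad A=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Since $A^2=I/2$, this matrix is Markov both to the four-cycle $\{1,2\}\to\{3,4\}$ and to its reversal. Its eigenvalues are $1\pm2^{-1/2}$, and every edge test of either class has square $1/3$. Hence $n_2^*=\infty$ for this graph whenever $F>3$ and $\kappa\ge4$. Both classes are singletons, so the two definitions of the Fisher dimension agree here.

By Fact 2.1, $\mathcal F([G],\Sigma)<\infty$ exactly when $\Sigma$ is Markov to no DAG strictly below $G$. This property is known as Pearl-minimality.

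**Corollary 3.10.** *Every Pearl-minimal Gaussian model on $G$ is faithful if and only if $G$ is tame.*

*Proof.* Components are independent. In a complete component every partial correlation is an edge test, and Lemma A.1(a) covers polytrees. Appendix D constructs a counterexample for every other DAG. $\square$

## 4. Graphs with Long Cycles

The dependence of $F_0$ on the graph is unavoidable, because long cycles do no harm at moderate Fisher dimension.

**Theorem 4.1** (Logarithmic Girth). *There is $C=C(\kappa,\Delta)$ such that Theorem 3.5 holds, with a smaller $c(\kappa)$, for every $G$ of maximum degree at most $\Delta$ with no cycle shorter than $C\log(2F)$. For such $G$,*
$$n^*(G,F)<\infty\qquad\text{and}\qquad n^*_\Delta(G,F)\le CF^2\log(d/\delta).$$

**Theorem 4.2** (Threshold for a Cycle). *There are $c,C>0$, depending only on $\kappa$, such that the following holds. If the skeleton of $G$ is a cycle of length $L\ge4$, then $n^*(G,F)$ is finite for $\log(2F)\le cL$ and infinite for $\log F\ge CL$.*

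*Proof Sketch.* Partial correlations decay exponentially with distance, so the proof of Theorem 3.5 can be run inside balls of radius $O(\log F)$. For the converse on a cycle, we construct a cancellation at algebraic parameters of height $e^{O(L)}$. See Appendix E. $\square$

## 5. Discussion and Outlook

Among well-conditioned Gaussian models, the rate $\mathcal F\log d$ is valid at all large $\mathcal F$ only for disjoint unions of complete graphs. For other tame graphs, $\mathcal F$ must be squared. For the remaining DAGs, no finite function of the Fisher dimension is an upper bound over its whole range. This is consistent with the strong rank correlations that Doan et al. report on trees and chains, since ranks do not distinguish $\mathcal F$ from $\mathcal F^2$.

The competitor in Theorem 3.9 may have larger degree than $G$, and we do not classify non-tame graphs under a tight degree bound. We have not optimized the powers of $\Delta$, and our algorithm uses exhaustive search. Determining the order of $\log F_0(G,\kappa)$ for general graphs remains open.

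## References

Chickering, D. M. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

Demko, S., Moss, W. F., and Smith, P. W. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

Doan, L., Nguyen, K., Nguyen, H., Mai, H., Ho, P., Duong, N., and Do, T. The Fisher dimension: Instance-dependent complexity for causal discovery. *ICML*, 2026.

Drton, M., Henckel, L., Hollering, B., and Misra, P. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.

Evans, R. J. Model selection and local geometry. *Annals of Statistics*, 48, 2020.

Kalisch, M. and Bühlmann, P. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 8, 2007.

Lam, W.-Y., Andrews, B., and Ramsey, J. Greedy relaxations of the sparsest permutation algorithm. *UAI*, 2022.

Lou, X., Hu, Y., and Li, X. Learning linear polytree structural equation models. arXiv:2107.10955, 2021.

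Raskutti, G. and Uhler, C. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, 2018.

Robins, J. M., Scheines, R., Spirtes, P., and Wasserman, L. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

Shachter, R. D. Bayes-ball: The rational pastime. *UAI*, 1998.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2001.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.

Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

Wang, Y., Gao, M., Tai, W. M., Aragam, B., and Bhattacharyya, A. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.

Zhang, J., Shiragur, K., and Uhler, C. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

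## A. Full Proof of the Separation Theorem

In this appendix, constants hidden by $\lesssim$ depend only on $\kappa$. Call a path in a forest *$S$-open* if no interior non-collider lies in $S$ and every collider has a descendant in $S$. For a path with endpoints $x,y$, this is d-connection given $S\setminus\{x,y\}$.

**Lemma A.1.** *Consider a $\kappa$-conditioned model on a forest, with nonzero coefficients. Let $x,y\in S$ be distinct.*

- *(a) $K^S_{xy}\neq0$ if and only if an $S$-open path joins $x$ and $y$. If $x\to y$, then $|K^S_{xy}|\gtrsim|\beta_{xy}|$.*
- *(b) If $K^{S\cup w}_{xy}\ne0$, then $|K^{S\cup w}_{xy}|\gtrsim|K^S_{xy}|$.*
- *(c) If a collider-free path joins $x$ and $y$, then $|K^{S\cup w}_{xy}|\lesssim|K^S_{xy}|$.*
- *(d) If $K^S_{xy}\ne0$ and $w\in S\setminus\{x,y\}$, then $|K^S_{xy}|\gtrsim|K^S_{xw}|\,|K^S_{wy}|$.*

*Proof.* Put $Z=S\setminus\{x,y\}$. We have $|K^S_{xy}|\asymp|\mathrm{Cov}(X_x,X_y\mid X_Z)|$. By d-separation, this vanishes if there is no path or if an interior non-collider lies in $Z$. Assume neither happens.

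Each off-path branch is attached to one path node $u$, through a parent or a child of $u$. For the parent branches $T_q$, attached by $q\to u$, set
$$s_u=\sigma_u^2+\sum_q\beta_{qu}^2\,\mathrm{Var}(X_q\mid X_{Z\cap T_q}).$$
Parents are independent in a forest, so $1/\kappa\le s_u\le\Sigma_{uu}\le\kappa$. Also, $s_u$ is nonincreasing in $Z$.

The variables of $Z$ in the child branches at $u$ have the form $hX_u+\zeta$, where $\zeta$ depends only on noises in those branches. Set
$$\lambda_u=h^\top\mathrm{Cov}(\zeta)^{-1}h=\sup_{a\ne0}\frac{(a^\top h)^2}{\mathrm{Var}(a^\top\zeta)},$$
with $\lambda_u=0$ if there are no such variables. This is nondecreasing in $Z$. It is positive exactly when these variables include a descendant of $u$.

Condition on the off-path members of $Z$ being zero and integrate out the other off-path variables. The path variables $\xi$ then have density proportional to
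$$\exp\Big(-\tfrac12\sum_u\Big[s_u^{-1}\Big(\xi_u-\sum_{p\in\mathrm{Pa}(u)\cap\text{path}}\beta_{pu}\xi_p\Big)^2+\lambda_u\xi_u^2\Big]\Big).$$
For each collider $p\to z\leftarrow q$, set $\xi_z=0$ if $z\in Z$, and integrate it out otherwise. Its term becomes $\theta_z(\beta_{pz}\xi_p+\beta_{qz}\xi_q)^2$, where $\theta_z=1/s_z$ in the first case and $\theta_z=\lambda_z/(1+\lambda_zs_z)$ in the second. Thus $\theta_z$ is nondecreasing in $Z$, and is positive exactly when $z$ has a descendant in $Z$.

Let $U$ consist of the non-colliders, including $x$ and $y$. The precision matrix of $X_U$ given $X_Z$ is tridiagonal in path order. Its off-diagonal entries are $-\beta_{pu}/s_u$ and $\theta_z\beta_{pz}\beta_{qz}$. The cofactor formula for the corner of its inverse gives
$$|\mathrm{Cov}(X_x,X_y\mid X_Z)|=\prod_{e}|\beta_e|\ \prod_{u}s_u^{-1}\ \prod_z\theta_z\ \cdot\det\mathrm{Cov}(X_U\mid X_Z).\tag{5}$$
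The products run over path edges, nodes of $U$ with a parent on the path, and colliders. This proves (a).

Now add $w\notin S$ to $Z$. If $w\in U$, the path is blocked and (b), (c) are trivial. Otherwise the determinant is multiplied by
$$\mathrm{Var}(X_w\mid X_{Z\cup U})/\mathrm{Var}(X_w\mid X_Z)\in[\kappa^{-2},1].$$
At most one other factor of (5) changes, and it does not decrease. A factor $s_u^{-1}$ grows by at most $\kappa^2$. This proves (b) and (c).

Finally, (2) and (b) give $|K^S_{xw}K^S_{wy}|\le\kappa(|K^S_{xy}|+|K^{S\setminus w}_{xy}|)\lesssim|K^S_{xy}|$, which is (d). $\square$

*Proof of Theorem 3.5.* Number the nodes in a topological order of $H$, and write $K'^S=(\Sigma'_{SS})^{-1}$. All paths below are in $G$. For every $S$,
$$\|K^S-K'^S\|\le\eta:=\kappa^2c/F=\kappa^4cr^2.$$
By choosing $c$ small, we make $\eta$ as small a multiple of $r^2$ as needed. By (1) and (4), for $i<j$,
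$$|K^{[j]}_{ij}|\ge r/2\ \text{ if }i\to j\text{ in }H,\qquad|K^{[j]}_{ij}|\le\eta\ \text{ otherwise}.\tag{6}$$

**Step 1: If a collider-free $[j]$-open path joins $i<j$, then $i\to j$ in $H$.**

We use induction on the length of the path. For a single edge, Lemma A.1(a) and (4) give $|K^{[j]}_{ij}|\gtrsim r$, so (6) applies.

For a longer path, let $k>j$ be its smallest interior node. Both subpaths ending at $k$ are $[k]$-open, so $i\to k\leftarrow j$ in $H$. Suppose $i,j$ are nonadjacent in $H$, and let $w$ be their first common child in $H$. Applying (1) and (2) successively to $[j],\dots,[w]$ gives
$$K'^{[w-1]}_{ij}=0,\qquad|K'^{[w]}_{ij}|\ge r^2/\kappa.$$
Hence $|K^{[w-1]}_{ij}|\le\eta$ and $|K^{[w]}_{ij}|\ge r^2/\kappa-\eta$. This contradicts Lemma A.1(c).

**Step 2: If any $[j]$-open path joins $i<j$, then $i\to j$ in $H$.**

We use induction on $j$. By Step 1, assume the path has a collider. Let $z$ be the collider nearest to $j$, reached from the side of $j$ by the edge $p\to z$. Let $T$ be the component containing $z$ after this edge is deleted. It excludes $j$ and is closed under taking descendants. Define
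$$Y=\{x\in T\cap[j]:K^{[j]}_{xj}\ne0\},\qquad w=\max Y,\qquad R=[w]\cup\{j\}.$$
Then $i\in Y$ and $w<j$.

*(i) For $x\in Y$, every collider $z'$ on the path from $j$ to $x$ has a descendant in $Y$.* We have $z'\in T$. Follow a directed path from $z'$ to a descendant in $[j]$, and stop at its first node $y$ in $[j]$. The path from $j$ to $y$ is $[j]$-open, so $y\in Y$.

For $z'=z$ on the path to $i$, the resulting path is collider-free. By Step 1, some $y_0\in Y$ is therefore a parent of $j$ in $H$. Claim (i) also shows that $K^R_{xj}\ne0$ for all $x\in Y$.

*(ii) For $x\in Y\setminus\{w\}$, the path from $x$ to $w$ is $S$-open whenever $Y\subseteq S\subseteq[j]$.* Let $m\in T$ be the last common node of the paths from $j$ to $x$ and from $j$ to $w$. Interior nodes other than $m$ keep their collider status from those paths, so (i) handles them. Suppose $m$ is interior.

If $m$ is a non-collider, one of its edges towards $x$ or $w$ points away from it. It is then a non-collider on one of the two open paths from $j$, so $m\notin[j]$.

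If $m$ is a collider, walk from $m$ towards $j$ for as long as the edges point forwards. Because of $p\to z$, the walk stops inside $T$, possibly at $m$ itself. It stops at a collider of the path from $j$ to $x$. By (i), $m$ has a descendant in $Y$.

*(iii) Comparison within $R$.* Let $x\in Y\setminus\{w\}$. By (ii), the induction hypothesis and (6), we have $|K^{[w]}_{xw}|\ge r/2$. By (ii) and Lemma A.1(a,b), $|K^R_{xw}|\gtrsim r$. Two applications of Lemma A.1(d) give
$$|K^R_{xj}|\gtrsim r|K^R_{wj}|,\qquad|K^R_{wj}|\gtrsim r|K^R_{xj}|.\tag{7}$$

*(iv) Transfer to $[j]$.* Write $X_T=hX_p+\zeta$, with $\zeta$ independent of all variables outside $T$. For $S\ni j$, put $A=S\cap T$. The rows indexed by $A$ of the identity $\Sigma_{SS}K^Se_j=e_j$ show that $K^S_{Aj}$ is a scalar multiple of $\Sigma_{AA}^{-1}h_A$.

For $S=[j]$, the scalar is nonzero, so the vector $\Sigma_{AA}^{-1}h_A$ has support $Y$. Its restriction to $R\cap T\supseteq Y$ therefore solves the corresponding system for $S=R$. Hence the vectors $(K^R_{xj})_{x\in Y}$ and $(K^{[j]}_{xj})_{x\in Y}$ are proportional. Both are nonzero, so (7) holds with $[j]$ in place of $R$. It holds trivially for $x=w$ as well.

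*(v) Conclusion.* We have $|K^{[j]}_{y_0j}|\ge r/2$, so $|K^{[j]}_{wj}|\gtrsim r^2$. This exceeds $\eta$, and (6) improves it to $|K^{[j]}_{wj}|\ge r/2$. Then $|K^{[j]}_{ij}|\gtrsim r^2$, so $i\to j$ in $H$ by (6).

**Step 3: Equivalence.**

By Step 2, nodes $i<j$ that are nonadjacent in $H$ are d-separated in $G$ by $[j]\setminus\{i,j\}$. By (1), every covariance matrix Markov to $G$ is Markov to $H$. Applying this to a faithful one gives $G\le H$.

Suppose $[G]\ne[H]$. Take $H'$ and $e=(x\to y)$ from Fact 2.1, and put $S=\mathrm{Pa}_{H'}(y)\cup\{y\}$. Since $\Sigma$ is Markov to $H'-e$, we have $K^S_{xy}=0$. But (4) gives $|K'^S_{xy}|\ge r>\eta$, a contradiction. $\square$

## B. Full Proof of the Upper Bound

Let $\hat\Sigma$ be the sample second-moment matrix. Bernstein's inequality gives $\mathbb P(|\hat\Sigma_{xy}-\Sigma_{xy}|>t)\le2e^{-c(\kappa)nt^2}$ for $t\le1$. Below, $c$ is small and $C$ is large, depending only on $\kappa$.

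**Algorithm 1** (Certified Recovery)

1. If $n<C\Delta^2F\log(d/\delta)$, abstain.
2. Join $x,y$ when $|\hat\Sigma_{xy}|\ge r/(2\kappa^2)$, and compute the connected components.
3. Declare a component complete if it has at most $\Delta+1$ nodes and, for each of its subsets $S$, all off-diagonal entries of $(\hat\Sigma_{SS})^{-1}$ have magnitude at least $r/2$. Let $U$ be the union of the other components.
4. If $U\ne\emptyset$, search for a $\kappa$-conditioned forest model on $U$, with degree at most $\Delta$ and $\mathcal F\le F$, that is entrywise within $c/(\Delta^4F)$ of $\hat\Sigma_{UU}$. Abstain if there is none, or if $n<C\Delta^8F^2\log(|U|/\delta)$.
5. Output the class of the union of the complete components and the forest.

*Proof of Theorem 3.6.*

**Step 1: Components.** Partition the nodes into two sides with at least one edge between them. Let $j$ be the first node in topological order with a parent on the other side, and let $b$ be the vector of coefficients of those parents. The predecessors of $j$ on the two sides are independent. By (4), nonzero entries of $b$ have magnitude at least $r/\kappa$. Therefore
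$$\sum_xb_x\Sigma_{xj}=b^\top\Sigma b\ge\|b\|_2^2/\kappa\ge(r/\kappa^2)\|b\|_1.$$
So some covariance across the partition has magnitude at least $r/\kappa^2$. Covariances between different components vanish.

If line 1 does not abstain, then with probability at least $1-\delta/2$ every entry of $\hat\Sigma$ has error at most $c/(\Delta\sqrt F)$. On this event, line 2 finds the true components.

**Step 2: Complete components.** On the same event, $\|(\hat\Sigma_{SS})^{-1}-K^S\|<r/2$ whenever $|S|\le\Delta+1$. Within a complete component, all $|K^S_{xy}|$ are at least $r$ by (4). Within any other component, some $K^S_{xy}$ vanishes. So line 3 is correct, and $U$ is the deterministic set of $N$ nodes in non-complete components.

**Step 3: The remaining nodes.** Suppose the sample-size condition of line 4 is met. With probability at least $1-\delta/2$, the entries of $\hat\Sigma$ on this deterministic set have error at most $t=c/(\Delta^4F)$. If $G$ is tame, the true model on $U$ is then a candidate.

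Whether or not $G$ is tame, any candidate $\Sigma'$ is entrywise within $2t$ of $\Sigma_{UU}$. Each row of either precision matrix has at most $s=\Delta^2+1$ nonzero entries, and hence $\ell_1$ norm at most $\kappa\sqrt s$. The identity $K^U-K'=K^U(\Sigma'-\Sigma_{UU})K'$ bounds the entries of $K^U-K'$ by $2\kappa^2st$. This symmetric matrix has at most $2s$ nonzero entries per row, so
$$\|\Sigma'-\Sigma_{UU}\|\le\kappa^2\|K^U-K'\|\le4\kappa^4s^2t.\tag{8}$$
By Theorem 3.5, the candidate has the true class.

**Step 4: Unrestricted degree.** By (4), nonzero off-diagonal entries of $W$ have square at least $r^2/\kappa$. Rows and columns of $W$ have squared norm at most $\kappa$. Every member of $\mathcal P(F)$ therefore has degree at most $2\kappa^4F$. Substituting this for $\Delta$ gives the last assertion. $\square$

## C. Full Proof of the Lower Bound

*Proof of Theorem 3.7.* We use the standard second-moment method for a mixture of alternatives.

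**Step 1: Models.** Put $\epsilon=3/\sqrt F$. Give any DAG $D$ of degree at most $\Delta$ unit noise variances and all coefficients equal to $\epsilon$. If $A_D$ is the adjacency matrix of its skeleton, its precision matrix is
$$K_D=\sum_v(e_v-\epsilon\mathbf 1_{\mathrm{Pa}(v)})(e_v-\epsilon\mathbf 1_{\mathrm{Pa}(v)})^\top=I-\epsilon A_D+\epsilon^2\sum_v\mathbf 1_{\mathrm{Pa}(v)}\mathbf 1_{\mathrm{Pa}(v)}^\top.$$
It has determinant one. By (3), this model is interior when $F\ge F_1(\kappa,\Delta)$.

**Step 2: Two families.** Each alternative $G_k$, $1\le k\le M$, modifies $G$ at one site. Write $E_k=K_{G_k}-K_G$.

For the first family, take a maximal collection of disjoint pairs, each an edge or a pair of isolated nodes. At one pair, delete or add the edge. All nodes but at most one are within distance one of the collection, so $M\ge\max(1,c_\Delta d)$. The squared Frobenius norm of $E_k$ is at most $\gamma=C_\Delta/F$.

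For the second family, assume $N>0$. Take a maximal collection of disjoint three-node paths in the non-complete components. At one path, reverse one or both edges so as to change whether it is a v-structure. All $N$ nodes are within distance two of the collection, so $M\ge\max(1,c_\Delta N)$. The skeleton is unchanged, so here $\gamma=C_\Delta/F^2$.

In both families, $[G_k]\neq[G]$.

**Step 3: Second moment.** The one-sample likelihood ratio is $L_k(x)=\exp(-x^\top E_kx/2)$. Hence $\mathbb E_G[L_kL_l]=\det(K_G+E_k+E_l)^{-1/2}$.

For $k\ne l$, the two modifications affect the parent sets of disjoint sets of nodes, and performing both gives a DAG. Its precision matrix is $K_G+E_k+E_l$, so $\mathbb E_G[L_kL_l]=1$.

For $k=l$, the function $t\mapsto\log\det(K_G+tE_k)$ vanishes at $0$ and $1$. Its second derivative is $O(\gamma)$ on $[0,2]$, so $\mathbb E_G[L_k^2]\le e^{C\gamma}$. The average $\bar L$ of the $n$-sample likelihood ratios thus has variance at most $e^{Cn\gamma}/M$.

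**Step 4: Conclusion.** Let $\psi$ indicate that a valid test rejects $[G]$. By Cauchy–Schwarz,
$$1-2\delta\le\mathbb E_G[(\bar L-1)\psi]\le\sqrt{\delta e^{Cn\gamma}/M}.$$
Since $\delta\le1/10$, we get $n\ge c\gamma^{-1}\log(M/\delta)$. The two families give the two terms. $\square$

## D. Full Proof of the Impossibility Theorem

**Lemma D.1.** *If $(G,\Sigma)$ is unfaithful, then $\Sigma$ is Markov to some $H\notin[G]$ with $\mathcal F([H],\Sigma)<\infty$.*

*Proof.* Suppose $\rho_{xy|Z}=0$, although $Z$ does not d-separate $x,y$ in $G$. Consider the DAGs to which $\Sigma$ is Markov and in which $Z$ d-separates $x,y$. One such DAG is the complete DAG in an order beginning $Z,x,y$, with $x\to y$ removed. Choose one, $H$, with the fewest edges. If an edge test of $[H]$ vanished, deleting that edge from the corresponding equivalent DAG would give one with fewer edges. $\square$

*Proof of Theorem 3.9.* We construct a continuous curve of parameters on $G$, indexed by $t\in[1/2,2]$ and arbitrarily close to $\beta=0$, $\sigma^2=1$. No edge test will vanish on the curve, while some conditional covariance $g$ will have opposite signs at its ends. Below, $\epsilon>0$ is small.

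**Step 1: An induced subgraph.** Take a component that is neither complete nor a tree. If it has no triangle, a shortest cycle is induced and has length at least four. Otherwise, take a maximal clique of size at least three. Some outside node is adjacent to some, but not all, of its members. This yields an induced diamond (a four-cycle with one chord) or an induced triangle with a pendant edge. Let $A$ be the node set of the induced subgraph. We first construct the curve on $G[A]$.

**Step 2: Cycles and diamonds.** Choose nonadjacent $x,y$ that split the spanning cycle into arcs of lengths $2\le\ell_1\le\ell_2\le\ell_1+1$. Let $Z$ consist of the interior colliders of the two arcs. Use unit noise variances, and put $g=\mathrm{Cov}(X_x,X_y\mid X_Z)$.

The function $g$ is analytic near $\beta=0$. Negating $X_v$ negates the coefficients incident to $v$. It negates $g$ if $v\in\{x,y\}$ and preserves $g$ otherwise. In each Taylor monomial, the edges with odd exponent therefore form a graph whose odd-degree nodes are exactly $x,y$. So the monomial is divisible by the product of coefficients along some $x$–$y$ path. By (5), applied to each arc alone, the product along either arc has Taylor coefficient $\pm1$.

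Put $\epsilon^{\ell_2/\ell_1}$ on the edges of the first arc and $\epsilon$ on all other edges. Then multiply one coefficient of the first arc by $\pm t$. Paths through the chord of a diamond have length three and are of smaller order. For the appropriate sign,
$$g=\pm\epsilon^{\ell_2}(t-1+o(1)).$$
All coefficients have magnitude in $[\epsilon^{3/2}/2,2\epsilon]$, so no edge test vanishes by (3).

**Step 3: A triangle $a,b,z$ with a pendant edge $p-z$.** The edge tests of $a-b$ condition on $\emptyset$ or $\{z\}$. Up to exchanging $a$ and $b$, there are three cases. In each, the tests of the three edges at $z$ equal $\epsilon+O(\epsilon^2)$.

*No v-structure.* The only constraint is that $X_p$ and $(X_a,X_b)$ are independent given $X_z$. Take unit variances and
$$\Sigma_{az}=\Sigma_{bz}=\Sigma_{pz}=\epsilon,\qquad\Sigma_{ap}=\Sigma_{bp}=\epsilon^2,\qquad\Sigma_{ab}=t\epsilon^4.$$
The two tests of $a-b$ have covariances $t\epsilon^4$ and $t\epsilon^4-\epsilon^2$, both nonzero. Take $g=\mathrm{Cov}(X_a,X_b\mid X_p)=(t-1)\epsilon^4$.

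*All of $p,a,b$ point to $z$.* These arrows are the same throughout the class, so the only test of $a-b$ is marginal. Use unit noise variances, coefficient $\epsilon$ on the edges at $z$, and $t\epsilon^2$ on $a-b$. Then $\Sigma_{ab}=t\epsilon^2\ne0$. Take $g=\mathrm{Cov}(X_a,X_b\mid X_z)=\epsilon^2(t-1+o(1))$.

*The arrows are $p\to z\leftarrow a$ and $z\to b$.* These arrows and $a\to b$ are the same throughout the class. Use unit noise variances, coefficient $\epsilon$ on the edges at $z$, and $\beta_{ab}=-t\epsilon^2$. The only test of $a-b$ is nonzero because $\beta_{ab}\ne0$. Take $g=\Sigma_{ab}=(1-t)\epsilon^2$.

**Step 4: Extension to $G$.** Give the remaining nodes unit noise variance and the remaining edges a common coefficient $\tau$. If $G'\in[G]$, then $G'[A]$ is equivalent to $G[A]$. So at $\tau=0$, every test of an edge within $A$ reduces to an edge test of $G[A]$, and is nonzero.

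A test of any other edge vanishes at $\tau=0$, because one endpoint is then independent of all other variables. By (3) and smoothness in the parameters, its derivative in $\tau$ at zero is $1+o(1)$ as $\epsilon\to0$, uniformly in $t$.

Fix $\epsilon$ small, and then $\tau>0$ small. By compactness, no edge test vanishes on the curve, the eigenvalues lie in $(1/\kappa,\kappa)$, and $g$ still changes sign. At a zero of $g$ the model is unfaithful, since $g$ is not identically zero on $G$. By Lemma D.1, for large $F$ there are two interior models with the same distribution, one on $G$ and one in another class. Hence $n^*(G,F)=\infty$.

**Step 5: The measure bound.** Consider the open set of parameters with nonzero edge tests and eigenvalues in $(1/\kappa,\kappa)$. The zero set of $g$ disconnects the connected component that contains the curve. It is semialgebraic, so it has codimension one there.

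By Lemma D.1, it is covered by the finitely many semialgebraic sets
$$\{\Sigma\text{ is Markov to }H,\ \mathcal F([H],\Sigma)<\infty\},\qquad H\notin[G].$$
One of these therefore contains a compact smooth hypersurface patch of the zero set. Choose $F_0$ strictly above both Fisher dimensions on this patch.

The test accepts with probability at most $\delta$ on the patch. KL divergence is locally at most quadratic in the parameters. By Pinsker's inequality, the acceptance probability is at most $1/2$ within distance $c/\sqrt n$ of the patch. This neighborhood has measure $\Omega(n^{-1/2})$. For small $c$, almost all of it lies in $\mathcal P(F)$. $\square$

## E. Full Proofs for Graphs with Long Cycles

*Proof of Theorem 4.1.* Keep the ordering and the quantities $r,\eta$ from Appendix A. Put $\ell=\lceil C_1\log(2F)\rceil$, with $C_1$ large in terms of $\kappa$ and the separation constant.

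**Step 1: Locality.** We use polynomial approximation of the inverse, as in Demko et al. (1984). Suppose $K$ has eigenvalues in $[1/(4\kappa),\kappa]$ and $K_{xy}=0$ at distances above two. With $\bar S$ the complement of $S$,
$$K^S=K_{SS}-\kappa^{-1}K_{S\bar S}\sum_{m\ge0}(I-K_{\bar S\bar S}/\kappa)^mK_{\bar SS}.\tag{9}$$
Truncating at $m=k$ costs $O(e^{-ak})$ in norm, where $a=a(\kappa)>0$. Row $x$ of the truncation involves only nodes within distance $2k+4$ of $x$. Hence $|K^S_{xy}|\le\eta$ at distances above $\ell$. By (6), every edge of $H$ joins nodes within distance $\ell$ in $G$.

**Step 2: The local tree is well conditioned.** Fix $j$, and let $\mathcal B$ be the ball of radius $5\ell$ around it. Put $h=C_2\ell$ for a large integer $C_2(\kappa,\Delta)$. Choose the girth constant so that the ball of radius $h+1$ induces a tree. The model on $G[\mathcal B]$ with the same coefficients and noise variances has precision matrix $\tilde K=W_{\mathcal B\mathcal B}^\top W_{\mathcal B\mathcal B}$.

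Write $M=W^{-1}$. Fix $x,u\in\mathcal B$ and a parent $q\notin\mathcal B$ of $u$. The Neumann series for $K^{-1}$ shows that the part of $f=Me_x=K^{-1}W^\top e_x$ at distance at least $h-1$ from $j$ has norm $O(e^{-a'(h-5\ell)})$, for some $a'(\kappa)>0$.

Let $T$ consist of the nodes within distance $h$ of $j$ whose shortest path to $j$ contains $q$. Let $f_T$ equal $f$ on $T$ and zero elsewhere. A node of $T$ at distance less than $h$ has all its parents in $T$, and $x\notin T$. Therefore
$$Wf_T=W_{uq}f_qe_u+\xi,\qquad\|\xi\|=O(e^{-a'(h-5\ell)}),$$
where $\xi$ collects the rows at distances $h$ and $h+1$. Apply $M$ and read coordinate $u$. Since $(f_T)_u=0$ and $M_{uu}=\sigma_u$, we get $|W_{uq}M_{qx}|=O(e^{-a'(h-5\ell)})$.

As $|\mathcal B|\le(\Delta+1)^{5\ell}$, a large $C_2$ gives
$$\|I-W_{\mathcal B\mathcal B}M_{\mathcal B\mathcal B}\|=\|W_{\mathcal B\bar{\mathcal B}}M_{\bar{\mathcal B}\mathcal B}\|\le1/2.$$
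So $\tilde K$ has eigenvalues in $[1/(4\kappa),\kappa]$. It agrees with $K$ within distance $5\ell-1$ of $j$. By (9) with $k=\ell-3$,
$$|\tilde K^{S\cap\mathcal B}_{xy}-K^S_{xy}|\le\eta\quad\text{for }x,y\in S\text{ within distance }3\ell\text{ of }j.$$
For these entries we may use the local tree in the arguments of Appendix A, with $4\kappa$ in Lemma A.1 and error $2\eta$.

**Step 3: Collider-free paths.** Repeat Step 1 of Appendix A, adding to the induction claim that the path has length at most $\ell$. The two subpaths have length at most $\ell$, so the whole path lies in $\mathcal B$. The same contradiction in the local tree gives $i\to j$ in $H$. Then $i$ is within distance $\ell$ of $j$. Paths in $G[\mathcal B]$ are unique, so this path has length at most $\ell$.

**Step 4: General d-connections.** We show by induction on $j$ that $i\to j$ in $H$ whenever $i<j$ are d-connected in $G$ given $[j]\setminus\{i,j\}$.

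Suppose first that they are d-connected in $G[\mathcal B]$. Run Step 2 of Appendix A in that tree. Its open paths are d-connecting in $G$, so the induction hypothesis makes every node of $Y\setminus\{w\}$ a parent of $w$ in $H$. Since $y_0\to j$ in $H$, all of $Y$ lies within distance $3\ell$ of $j$. Every entry compared with $K'$ is thus covered by Step 2, and $i\to j$ follows.

In general, d-connection given $Z$ is equivalent to the existence of a walk whose colliders lie in $Z$ and whose interior non-colliders lie outside $Z$ (Shachter, 1998). Take a shortest such walk from $j$ to $i$, and cut it at its colliders. The cut points $j=z_0,z_1,\dots,z_m=i$ are distinct. Each piece is a collider-free path with interior outside $[j]$, so it has length at most $\ell$ by Step 3.

If $z_0,\dots,z_{k-1}$ are within distance $\ell$ of $j$, the first $k$ pieces lie in $\mathcal B$. The case just proved gives $z_k\to j$ in $H$, so $z_k$ is also within distance $\ell$. Induction on $k$ gives $i\to j$.

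**Step 5: Conclusion.** Step 3 of Appendix A applies unchanged and proves the separation. For the sample bounds, accept $[G]$ when $\hat\Sigma$ is entrywise within $t$ of an admissible model on $G$. Without a degree bound, $t=c/(2dF)$ works for large $n$. Under the degree bound, (8) allows $t=c'/(\Delta^4F)$, and Bernstein's inequality gives the stated rate. $\square$

*Proof of Theorem 4.2.* Theorem 4.1 gives the first assertion. For the second, Theorem 3.9 lets us assume that $L$ is large in terms of $\kappa$.

**Step 1: A cancellation.** Use unit noise variances and coefficients with magnitudes in $[1/m,2/m]$. Fix the integer $m=m(\kappa)$ so large that the eigenvalues of $K$ lie in $(1/\kappa,\kappa)\cap[0.9,1.1]$ and, by (3), no edge test vanishes.

Let $Z$ be the set of colliders of the cycle. Colliders are never adjacent, so we can choose $x,y\notin Z$ splitting the cycle into arcs whose lengths differ by at most two. The off-diagonal pattern of $J=K_{\bar Z\bar Z}$ is a cycle, and cofactor expansion gives
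$$\det J\cdot\mathrm{Cov}(X_x,X_y\mid X_Z)=\pm\Pi_1\det J_2\pm\Pi_2\det J_1.$$
Here $\Pi_k$ is the product of coefficients on arc $k$, and $J_k$ is the principal submatrix on its interior non-colliders. The signs depend only on $G$. Choose the signs of the coefficients so that the two terms oppose each other.

The ratio $\det J_1/\det J_2$ lies between $(9/10)^L$ and $(10/9)^L$. If one arc has magnitudes $2/m$ and the other has magnitudes $1/m$, the ratio of their products is at least $2^{L/2-1}m^{-2}$ in absolute value. For large $L$, either term can thus be made to dominate. Move between these two assignments one coefficient at a time. We obtain an unfaithful model in which every coefficient but one, denoted $t$, lies in $\{\pm1/m,\pm2/m\}$.

**Step 2: Size of the nonzero partial correlations.** By Cauchy–Binet, $m^{2L}$ times any minor of $K$ is an integer polynomial in $t$ of degree at most two. Evaluating at $t=0,\pm1$ shows that its coefficients are at most $e^{O(L)}$ in magnitude. The cancellation makes $t$ a root of one such polynomial. If that polynomial is identically zero, take $t=1/m$.

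Liouville's inequality states that if $p,q$ are integer polynomials of degree at most two with coefficients bounded by $A\ge2$ in magnitude, and $q\not\equiv0$, $q(t)=0$, $p(t)\ne0$, then $|p(t)|\ge A^{-O(1)}$. So every nonzero minor of $K$ has magnitude at least $e^{-O(L)}$.

Up to sign, a partial correlation is a minor of $K$ divided by the geometric mean of two principal minors, each at most $1.1^L$. Every nonzero partial correlation therefore has magnitude at least $e^{-O(L)}$. Thus $[G]$ and the class $[H]$ from Lemma D.1 both have Fisher dimension $e^{O(L)}$ at this distribution. Both models are interior once $\log F\ge CL$, and so $n^*(G,F)=\infty$. $\square$
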